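\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lma}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Improving jittered sampling in convex order]{A slightly tilted wall improves jittered sampling in convex order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tilting the wall between two corner cells of the grid of $N=m^d$ cubes is known to lower the expected $L_2$-discrepancy of jittered sampling. We ask whether one tilt can be an improvement for all convex losses at once. There are three results. First, every nonzero tilt below an absolute constant makes the discrepancy function at a uniform test point smaller in convex order, for all $m,d\ge2$. In particular, one convex equivolume partition strictly lowers $\E L_p^p$ for all $1\le p<\infty$. Second, for fixed $p,d$ and large $m$, all tilts strictly between $0$ and a right angle are improvements if and only if $p\ge2$, while the diagonal cut is an improvement for each $p\ge1$. Third, a tilt of slope at most $1/(2m)$ lowers Hickernell's generalized $L_2$-discrepancy in mean square. Two open problems of Kiderlen and Pausinger are thereby answered.
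\end{abstract}

\maketitle

\section{Introduction}\label{intro}

A sampling design usually has to be fixed before one knows how its errors will be penalized. The strongest reason to replace a design is therefore a competitor that is better for a whole class of penalties. We show that jittered sampling has such a competitor.

\textbf{$L_p$-discrepancy.} For a set $\cP$ of $N$ points in $[0,1]^d$ and $1\le p<\infty$, put
\[
\Delta(\cP,x)=\frac1N\#\big(\cP\cap[0,x)\big)-\lambda([0,x)),\qquad
L_p^p(\cP)=\int_{[0,1]^d}|\Delta(\cP,x)|^p\,dx,
\]
where $\lambda$ is Lebesgue measure. As usual, the expected $L_p$-discrepancy of a random set means $\E L_p^p$. Hickernell's generalized discrepancy $H_p^p(\cP)$, see \cite{Hick}, is the sum of $L_p^p$ over the projections of $\cP$ to all nonempty sets of coordinates.

\textbf{Convex order.} For random sets we write $\cP\preceq\cP'$ if
\begin{equation}\label{cx}
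\E\int_{[0,1]^d}\phi(\Delta(\cP,x))\,dx\le\E\int_{[0,1]^d}\phi(\Delta(\cP',x))\,dx
\end{equation}
for every convex $\phi:\mathbb R\to\mathbb R$. Besides $|y|^p$, this covers exponential and one-sided losses.

\textbf{Stratified sampling} draws one uniform point, independently, from each cell of a partition into $N$ sets of equal volume. For the grid of $N=m^d$ cubes it is \textbf{jittered sampling}, denoted by $\cP_|$. Pausinger and Steinerberger \cite{PS} showed that stratification never does worse than simple random sampling for $p=2$. Kiderlen and Pausinger \cite{KP1} obtained strict inequality for all $p>1$ from a theorem of Hoeffding \cite{Hoef}, which gives a comparison for each single test box. Exact values of $\E L_2^2(\cP_|)$ and $\E H_2^2(\cP_|)$ are in \cite{KiP}.

Kiderlen and Pausinger \cite{KP2} then found that the grid is not optimal for $p=2$. They merged two cells at the corner $(1,\dots,1)$ and cut the union along a diagonal, gaining a term of order $N^{-3}$; many such cuts gain a term of order $N^{-3/2}$ in the plane. They asked whether the grid can also be beaten for $p\ne2$, where the cells no longer contribute additively, and for Hickernell's discrepancy \cite[Section 4, Problems (1) and (3)]{KP2}. Xian and Xu \cite{XX} let the cut have any angle $0\le\theta\le\frac\pi2$, where $\theta=\frac\pi2$ is the grid and $\theta=\arctan\frac12$ is the diagonal. For the resulting sample $\cP_\theta$ they proved
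\begin{equation}\label{XX}
\E L_2^2(\cP_\theta)-\E L_2^2(\cP_|)=\frac{P(\theta)}{3^{d-2}N^3},\qquad
P(\theta)=-\frac{\kappa}{24}+\frac{\kappa^2}{120}+\frac{\kappa^3}{1440},
\end{equation}
with $\kappa=\min(\cot\theta,4\tan\theta)$. Thus $P<0$ on $(0,\frac\pi2)$ and $P(0)=0$. A corresponding inequality for the star discrepancy is stated in \cite{XX2}; see Remark \ref{pointwise}.

We ask whether some member of this family satisfies $\cP_\theta\preceq\cP_|$. The answer is yes. First, there is an absolute constant $\eps_0>0$ such that
\[
\cP_\theta\preceq\cP_|\qquad\text{for all } m,d\ge2\text{ and }0<\cot\theta\le\eps_0,
\]
with strict inequality for every $\E L_p^p$. Second, for fixed $p,d$ we find the asymptotic form of \eqref{XX} as $m\to\infty$. It shows that some restriction on $\theta$ is necessary, and that $p=2$ is exactly the threshold for the conclusion of Xian and Xu. Third, we compute the change of $\E H_2^2$ for $\cot\theta\le2$, and find it negative for $0<\cot\theta\le\frac1{2m}$. Since only two cells are changed, these gains are of lower order for fixed $p,d$, as in \eqref{XX}.

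Section \ref{prelim} describes the partitions and collects facts on Bernoulli sums. The results are stated in Section \ref{results} and proved in Section \ref{proofs}. Section \ref{concl} lists what remains open.

\section{Preliminaries on partition models and Bernoulli sums}\label{prelim}

The letters $c,C$ denote positive absolute constants, unless we say otherwise. We write $X\asymp Y$ for $cX\le Y\le CX$, and $y_+=\max(y,0)$.

\subsection{The tilted partition models}
Let $m,d\ge2$, $N=m^d$ and $n=m-1$. On the union $I=[1-\frac2m,1]\times[1-\frac1m,1]^{d-1}$ of two grid cells we use the coordinates
\[
mx=(n+s,\,n+t,\,n+r_3,\dots,n+r_d),\qquad s\in[-1,1],\quad t,r_i\in[0,1].
\]
The partition of \cite{XX} cuts $I$ by the hyperplane $s\sin\theta+(t-\frac12)\cos\theta=0$ and keeps the other $N-2$ cubes. Its cells are convex and of equal volume.

Put $\eps=\cot\theta$. At height $t$ the wall is at $s=\chi(t)$, where $\chi(t)$ is $\eps(\frac12-t)$ truncated to $[-1,1]$; for $\theta=0$ it is the sign of $\frac12-t$. For $x\in I$, the two points drawn in $I$ fall into $[0,x)$ with probabilities $\rho a$ and $\rho b$, where
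\[
\rho=\prod_{i=3}^d r_i,\qquad b=\int_0^t(s-\chi(v))_+\,dv,\qquad a=(1+s)t-b.
\]
For the grid, $ab=s_+t^2$. We define
\[
D_\theta(s,t)=ab-s_+t^2 .
\]

\subsection{Bernoulli sums}
A \emph{Bernoulli sum} $X$ is a finite sum of independent Bernoulli variables. We use the following classical facts, for which see the survey \cite{Pit}. The sequence $\Pb(X=k)$ is log-concave and its support is an interval. Every mode is within distance $1$ of $\E X$ (Darroch \cite{Dar}). If $V=\Var X\to\infty$, then
\begin{equation}\label{llt}
\sup_k\Big|\sqrt{2\pi V}\,\Pb(X=k)-e^{-(k-\E X)^2/(2V)}\Big|\to0 .
\end{equation}
Together with Chebyshev's inequality this gives, for all $V$,
\begin{equation}\label{max}
\max_k\Pb(X=k)\asymp(1+V)^{-1/2}.
\end{equation}
Moreover, for integers $i$,
\begin{equation}\label{near}
|i-\E X|\le\tfrac34\quad\Longrightarrow\quad\Pb(X=i)\ge c(1+V)^{-1/2}.
\end{equation}
Indeed, a mode $i_0$ has $|i-i_0|\le1$. If, say, $i=i_0+1$ and $y=\Pb(X=i)/\Pb(X=i_0)$, then log-concavity gives $\frac14\le\E(X-i_0)\le\sum_{l\ge1}ly^l$, so $y\ge c$.

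We also use the standard exponential change of measure. For $z>0$ let $f_X(z)=\E z^X$, and define $X^z$ by $\Pb(X^z=k)=z^k\Pb(X=k)/f_X(z)$. This is the Bernoulli sum in which each parameter $q$ is replaced by $\pi_z(q)=qz/(1-q+qz)$. By log-concavity, each point of the support of $X$ is a mode of some $X^z$. If $k'$ is a mode of $X'^z$, then \eqref{max} gives, for every $k$,
\begin{equation}\label{compare}
\Pb(X=k)\le C\,\frac{f_X(z)\,z^{k'-k}}{f_{X'}(z)}
\Big(\frac{1+\Var X'^z}{1+\Var X^z}\Big)^{1/2}\,\Pb(X'=k').
\end{equation}
A summand of $X^z$ has variance $v_z(q)=oz/(1+oz)^2$, where $o=q/(1-q)$ denotes the odds of $q$. Hence, if the odds of $u$ and $u'$ differ by a factor at most $K$, then
\begin{equation}\label{odds}
v_z(u'q)\le K\,v_z(uq)\qquad(0<q\le1).
\end{equation}

\section{Expected discrepancy under the tilted partition models}\label{results}

\subsection{Comparison in convex order}

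\begin{thm}\label{main}
There is an absolute constant $\eps_0>0$ such that $\cP_\theta\preceq\cP_|$ for all $m,d\ge2$ and $0<\cot\theta\le\eps_0$. For these angles \eqref{cx} is strict for every strictly convex $\phi$, and
\[
\E L_p^p(\cP_\theta)<\E L_p^p(\cP_|)\qquad\text{for all }1\le p<\infty .
\]
\end{thm}

\begin{rem}
So there are no $m,d\ge2$ and $1\le p<\infty$ for which the grid minimizes $\E L_p^p$ among convex equivolume partitions. This answers Problem (1) of \cite{KP2}. We have not computed $\eps_0$, and the value given by the proof is very small.
\end{rem}

\begin{rem}\label{pointwise}
The comparison does not hold box by box. For every $\theta<\frac\pi2$ we have $D_\theta=ab>0$ when $s<0$ and $(s,t)$ is close to $(0,1)$. By Lemma \ref{diff} below, the tilt increases the variance of the count in these boxes. In particular the almost everywhere variance inequality (11) used in \cite{XX2} is not available. We do not use that paper, and we make no claim about the expected star discrepancy.
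\end{rem}

\subsection{Expected $L_p$-discrepancy for all angles}
Let $\mathcal G$ be a standard normal variable, and put
\begin{gather*}
\Sigma^2=|s|(1-|s|)+t(1-t)+\sum_{i=3}^dr_i(1-r_i),\\
K_p(\theta)=p\,\E|\mathcal G|^p\int\rho^2D_\theta(s,t)\,\Sigma^{p-2}\,ds\,dt\,dr .
\end{gather*}

\begin{thm}\label{asy}
Fix $d\ge2$ and $1\le p<\infty$. As $m\to\infty$, uniformly in $0\le\theta\le\frac\pi2$,
\begin{equation}\label{asyf}
\E L_p^p(\cP_\theta)-\E L_p^p(\cP_|)=\frac{m^{(d-1)(p/2-1)}}{N^{p+1}}\big(K_p(\theta)+o(1)\big).
\end{equation}
The function $K_p$ is continuous, and
\begin{enumerate}
\item[(i)] $K_p(\theta)<0$ for $\arctan\frac12\le\theta<\frac\pi2$;
\item[(ii)] if $p>2$, then $K_p(\theta)<0$ for $0\le\theta<\frac\pi2$;
\item[(iii)] if $p<2$, then $K_p(0)>0$.
\end{enumerate}
\end{thm}

Using Theorem \ref{main} near $\frac\pi2$, Theorem \ref{asy} on the remaining compact interval, and \eqref{XX} for $p=2$, we obtain the following.

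\begin{cor}\label{threshold}
Let $d\ge2$, $1\le p<\infty$ and $m\ge m_0(p,d)$. Then $\E L_p^p(\cP_\theta)<\E L_p^p(\cP_|)$ for all $\arctan\frac12\le\theta<\frac\pi2$. This inequality holds for all $0<\theta<\frac\pi2$ if and only if $p\ge2$.
\end{cor}

\subsection{Expected generalized discrepancy}
The next theorem answers Problem (3) of \cite{KP2}.

\begin{thm}\label{hick}
Let $m,d\ge2$ and $\eps=\cot\theta\le2$. Then
\begin{equation}\label{hickf}
\E H_2^2(\cP_\theta)-\E H_2^2(\cP_|)=\frac{(1+\frac1{3m})^{d-2}}{m^2N^2}
\Big[P(\theta)+m\Big(\frac{\eps^2}{15}-\frac{\eps^3}{60}\Big)\Big],
\end{equation}
which is negative for $0<\eps\le\frac1{2m}$. For each $1\le p<\infty$ we have $\E H_p^p(\cP_\theta)<\E H_p^p(\cP_|)$ if $\eps>0$ is small enough in terms of $m,d,p$.
\end{thm}

\subsection{Some examples}\

\textbf{Example 1.} The diagonal cut $\theta=\arctan\frac12$ of \cite{KP2} lowers $\E L_p^p$ for each $p\ge1$ once $m$ is large. It always raises $\E H_2^2$, since the bracket in \eqref{hickf} equals $(6m-2)/45$. This agrees with the calculations reported in \cite{KP2}.

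\textbf{Example 2.} The horizontal cut $\theta=0$ ties with the grid for $p=2$. For fixed $p,d$ and large $m$, it is better than the grid if $p>2$ and worse if $p<2$.

\section{Proofs}\label{proofs}

For $x\in I$ let $R$ be the number of points in $[0,x)$ that come from the $N-2$ unchanged cubes, and let $\mu=N\lambda([0,x))$. Given a continuous function $\psi\ge0$, put
\[
W(s,t,r)=\E\,\psi(R-\mu).
\]
The first lemma says where the tilt gains and where it loses.

\begin{lma}\label{diff}
Let $\phi$ be convex and $\psi(y)=\phi(y+2)-2\phi(y+1)+\phi(y)$. Then
\[
\E\phi(N\Delta(\cP_\theta,x))-\E\phi(N\Delta(\cP_|,x))=\rho^2D_\theta(s,t)\,W(s,t,r)\qquad(x\in I),
\]
and the left side vanishes for $x\notin I$. If $\eps\le2$, then $D_\theta\le\eps/8$ everywhere, $D_\theta\le0$ outside the strip $\{|s|<\eps/2,\ t>\frac12\}$, and
\[
D_\theta(s,t)\le-\tfrac\eps2\,t^2(1-t)(1-s)\qquad\text{for }s\ge\eps/2 .
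\]
\end{lma}

For fixed $m,d,p$ this already gives a gain of order $\eps$ against a loss of order $\eps^2$. To get one angle for all $m,d,\phi$, we must show that $W$ can never concentrate on the strip, even when $\psi$ only sees the extreme tails of $R-\mu$.

\begin{lma}\label{key}
There are absolute constants $C$ and $0<\eps_1\le\frac1{100}$ such that, for all $m,d\ge2$, $r\in(0,1)^{d-2}$, continuous $\psi\ge0$ and $0<\eps\le\eps_1$,
\[
\int_{1/2}^1\int_{-\eps}^{\eps}W\,ds\,dt\le C\sqrt\eps\,\mathcal J,\qquad
\mathcal J=\int_{[\frac1{20},1]^2}(1-s)(1-t)\,W\,ds\,dt .
\]
\end{lma}

\subsection{Proof of Lemma \ref{diff}}
If $x\notin I$, the box $[0,x)$ misses $I$. For independent Bernoulli variables $B_1,B_2$ with parameters $q_1,q_2$ we have
\[
\E\phi(y+B_1+B_2)=\phi(y)+(q_1+q_2)\big(\phi(y+1)-\phi(y)\big)+q_1q_2\psi(y),
\]
an identity that also underlies \cite{Hoef}. The sum $\rho a+\rho b$ does not depend on $\theta$, so the first claim follows by conditioning on $R$.

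Let $\eps\le2$ and $\gamma=\int_0^t\chi=\frac\eps2t(1-t)$. We have
\begin{equation}\label{factor}
D_\theta=(b-s_+t)\big(\min(1+s,1)\,t-b\big),\qquad st-\gamma\le b\le s_+t+\tfrac\eps8 .
\end{equation}
The second factor lies in $[0,1]$, because $a\ge0$ and $b\le b(1,t)=t-\gamma$. Moreover $b\le s_+t$ if $t\le\frac12$, $b=0$ if $s\le-\eps/2$, and $b=st-\gamma$ if $s\ge\eps/2$. The three bounds follow. \qed

\subsection{Proof of Lemma \ref{key}}
We match each outcome at a test point in the strip with outcomes at other test points that have exactly the same value of $R-\mu$. Null sets of test points are ignored.

\textbf{Step one: decomposition into columns.}
Fix $r$. For $\alpha=(\alpha_3,\dots,\alpha_d)\in\{1,\dots,m\}^{d-2}$ let $q_\alpha=\prod_{i:\alpha_i=m}r_i$. If $d=2$, there is one index and $q_\alpha=1$. Put
\[
A=\sum_\alpha q_\alpha\ge1,\qquad\Lambda=nA,\qquad\text{so that}\quad\mu=A(n+s)(n+t).
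\]
A \emph{column with fraction $u$} is a Bernoulli sum $Y(u)$ with parameters $uq_\alpha$. It is \emph{full} if $u=1$ and \emph{partial} otherwise. Let $Y^\circ(u)$ be the same sum without the index $(m,\dots,m)$. Write $l*Y$ for a sum of $l$ independent copies of $Y$, and set, with all terms independent,
\[
U(u,t)=n*Y(u)+(n-1)*Y(t)+Y^\circ(ut),\qquad S(t)=n*Y(1)+Y^\circ(t).
\]
Group the cubes by their first two coordinates. Then $R$ contains the independent summand $Z=n(n-1)*Y(1)$, whose law does not depend on $(s,t)$. Replacing $\psi$ by $\E\psi(\cdot+Z)$, we may drop $Z$. What remains, at $w=(s,t)$, is
\[
R(w)=U(1+s,t)\quad(s<0),\qquad R(w)=S(t)+U(s,t)\quad(s>0).
\]
In the sum
\[
W(w)=\sum_k\Pb(R(w)=k)\,\psi(k-\mu(w)),
\]
taken over the support of $R(w)$, call a term \emph{low} if $s<0$ and $k\le1.1\Lambda+1$. Write $W=W_1+W_2$, where $W_2$ collects the low terms.

For given $z>0$ let $h(u)=\log f_{Y(u)}(z)=\sum_\alpha\log(1+uq_\alpha(z-1))$. Each term is concave in $u$, with derivative between $-1/(1-u)$ and $1/u$. Suppose that $X$ and $X'$ arise from $\sum_iY(u_i)$ and $\sum_iY(u_i')$ by omitting the same summands. Bounding each remaining term by its tangent at $u_i'$ gives
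\begin{equation}\label{tangent}
\log\frac{f_X(z)}{f_{X'}(z)}\le\sum_i(u_i-u_i')h'(u_i')+\sum_{\text{omitted}}\frac{|u_i-u_i'|}{\min(u_i',1-u_i')} .
\end{equation}

\textbf{Step two: the terms that are not low.}
Let $|s|<\eps$, $\frac12<t<1$ and $\sigma=(-s)_+$. Take any $w'=(s',t')$ with
\[
\mu(w')=\mu(w),\qquad 0.05\le s'\le0.1 .
\]
Then $t-t'=(s'-s)(n+t)/(n+s')\in[0.04,0.22]$. Hence $0.28\le t'\le0.96$ and $s't'\ge0.014>s_+t$. Write $R=R(w)$ and $R'=R(w')$.

Consider a term $k$ that is not low. If $s>0$, then $R$ and $R'$ have the same support. If $s<0$, then $R'$ has more summands than $R$, and its least value is at most $\Lambda<k$. In both cases $k$ is a mode of some $R'^z$. If $s<0$, then Darroch's theorem and the bound $\pi_z(q)\le25qz$ for $q\le0.96$ give
\[
1.1\Lambda<\E R'^z\le\Lambda+75\Lambda z,
\]
so $z\ge1/750$. We choose $\eps_1$ so that in both cases
\begin{equation}\label{sz}
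\sigma\max(1,1/z)\le1/200 .
\end{equation}

The fractions $(u_i,u_i')$ of corresponding columns of $R$ and $R'$ are as follows. The pairs $(1-\sigma,1)$ and $(s_+,s')$ occur $n$ times each, and $(t,t')$ occurs $n-1$ times. The pairs $((1-\sigma)t,t')$ and $(s_+t,s't')$ occur once, each with one omitted summand. Since $\mu(w)=\mu(w')$, we have $\sum(u_i-u_i')=0$, so we may subtract $h'(t')$ from every $h'(u_i')$ in \eqref{tangent}. The last pair then contributes a nonpositive term, and
\[
\log\frac{f_R(z)}{f_{R'}(z)}\le C+n\sigma\big(h'(t')-h'(1)\big)-0.04\,n\big(h'(s')-h'(t')\big).
\]
The identity
\[
h'(u)-h'(u')=(u'-u)\sum_\alpha\frac{q_\alpha^2(z-1)^2}{(1+uq_\alpha(z-1))(1+u'q_\alpha(z-1))}
\]
shows that $h'(t')-h'(1)\le\max(1,1/z)\,(h'(s')-h'(t'))/0.18$. By \eqref{sz}, $f_R(z)\le Cf_{R'}(z)$.

For the variances, the full columns of $R'$ satisfy
\[
v_z(q)\le(1-\sigma)^{-1}(1+\sigma/z)^2\,v_z((1-\sigma)q)\le2v_z((1-\sigma)q).
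\]
We compare the $2n+1$ partial columns of $R'$ with the $n$ columns of $R$ having fractions $t$ and $(1-\sigma)t$, using \eqref{odds} with $K=C/(1-t)$. An omitted summand has variance at most $\frac14$. Thus $1+\Var R'^z\le C(1-t)^{-1}(1+\Var R^z)$, and \eqref{compare} with $k'=k$ gives
\[
W_1(w)\le C(1-t)^{-1/2}\,W(w').
\]
At both $w$ and $w'$ the area element is comparable to $\Lambda^{-1}d\mu\,ds$. On a level curve of $\mu$ we have $|dt/ds|\asymp1$, so $\int(1-t)^{-1/2}ds\le C\sqrt\eps$ over its part in the strip. Average over $s'$ and integrate over $\mu$. Since $(1-s')(1-t')\ge c$, we obtain
\begin{equation}\label{W1}
\int_{1/2}^1\int_{-\eps}^\eps W_1\,ds\,dt\le C\sqrt\eps\,\mathcal J .
\end{equation}

\textbf{Step three: targets for the low terms.}
Now let $w=(u-1,t)$ with $1-\eps<u<1$ and $\frac12<t<1$. Let $j=j(t)$ be the integer for which $\ell=A(n+t)-j$ lies in $(\frac14,\frac54]$. Put
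\[
\beta=\tfrac14\max\Big(|u-t|,\frac1{4Am}\Big)\le\tfrac18,\qquad\eta=(1-u)+(1-t)+\frac1\Lambda\le2 .
\]
Call $w'=(s',t')\in(0,1)^2$ a \emph{target} of $w$ if $\mu(w')=\mu(w)+j$, the number $\xi=s'-t'$ has the sign of $u-t$, and $\beta/2\le|\xi|\le\beta$. The first condition reads $(n+s')(n+t')=(n+u)(n+t)-\ell/A$, that is,
\begin{equation}\label{hyp}
\Big(n+\frac{u+t}2\Big)^2-\Big(n+\frac{s'+t'}2\Big)^2=\frac\ell A+\frac{(u-t)^2-\xi^2}4 .
\end{equation}
Since $(n+0.99)(n+0.5)-\frac54\ge(n+0.3)^2$, each admissible $\xi$ gives a solution with $(s'+t')/2\ge0.3$, hence with $s',t'\ge\frac15$. The right side of \eqref{hyp} lies between $1/(5A)$ and $Cn\beta$. Therefore
\begin{equation}\label{order}
\begin{gathered}
\frac1{10Am}\le\frac{u+t}2-\frac{s'+t'}2\le C\beta,\\
\max(u,t)-\max(s',t')\ge\frac1{10Am}+\frac{|u-t|-\beta}2\ge\beta .
\end{gathered}
\end{equation}
In particular this solution is a target. As $\eta\asymp1-\max(u,t)+\beta$, we also get
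\begin{equation}\label{geom}
\begin{gathered}
|u-s'|+|t-t'|\le C\beta,\qquad c\beta\le\eta\le C(\eps+\beta),\\
1-s'\asymp1-t'\asymp1-s't'\asymp\eta .
\end{gathered}
\end{equation}

\textbf{Step four: comparison with a target.}
Write $R=U(u,t)$ and $R'=S(t')+U(s',t')$. We claim that every low term satisfies
\begin{equation}\label{claim}
\Pb(R=k)\le C\eta^3\,\Pb(R'=k+j).
\end{equation}

Split $S(t)=X(t)+B(t)$. For $d\ge3$, $B(t)$ is the summand of $Y^\circ(t)$ with index $(1,\dots,1)$, which has parameter $t$. For $d=2$ we put $B(t)=0$. Let $X=X(t)$ and $\widetilde R=X(t')+U(s',t')$, so that $R'=\widetilde R+B(t')$. If $d=2$, then $X=n=j$. If $d\ge3$, then $j-\E X=t(1+\rho)-\ell$. In both cases
\begin{equation}\label{jX}
-\tfrac34\le j-\E X\le\tfrac74 .
\end{equation}
By \eqref{near} there is $i\in\{j-1,j\}$, with $i=j$ if $d=2$, such that $\Pb(X=i)\ge c(1+\Var X)^{-1/2}$. In particular $k+j$ lies in the support of $R'$.

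\emph{The case $\Lambda\le200$.} Here $\eta\ge c$, $k+i\le C$ and $\Pb(R=k)\le C\Pb(R+X=k+i)$. Passing from $R+X$ to $\widetilde R$ changes only the partial columns. Each new parameter in them is at least $\frac1{25}$ times the old one. The new parameters are at most $1-c$ and have bounded sum, so the product of their complements is at least $c$. Hence the probability of each outcome with $k+i$ successes drops by at most a constant factor. Since $\Pb(B(t')=j-i)\ge c$, \eqref{claim} follows.

\emph{The case $\Lambda>200$.} Choose $z$ so that $k+j$ is a mode of $R'^z$. We have $\E R\ge\Lambda u(1+t)-1\ge1.48\Lambda-1$ and $\E R'\ge\E R+j-2$. Since $k$ is low, Darroch's theorem gives
\[
\E R'-\E R'^z\ge0.38\Lambda-5\ge\Lambda/3 .
\]
Hence $z<1$. Put $\delta=A^{-1}\sum_\alpha q_\alpha(1-q_\alpha)$. Then $\Var R'\le C\Lambda(\eta+\delta)$ by \eqref{geom}. From $q-\pi_z(q)\le q(1-q)(1-z)/z$ we get $z/(1-z)\le C(\eta+\delta)$, and so
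\begin{equation}\label{zsmall}
z\le C(\eta+\delta),\qquad z\le1-c .
\end{equation}

We apply \eqref{tangent} to $R+X$ and $\widetilde R$. At most three summands are omitted, and by \eqref{geom} they contribute $O(1)$. The main sum is
\[
n(u-s')h'(s')+n(t-t')h'(t')+(ut-s't')h'(s't').
\]
Arrange it by decreasing argument of $h'$, so that the values of $h'$ increase. By \eqref{order} the first two partial sums of the coefficients are nonnegative, and the total is $\ell/A$. Summation by parts bounds the sum by $\ell h'(s't')/A$. Jensen's inequality with weights $q_\alpha/A$ gives
\[
-\frac{h'(s't')}A\ge\sum_\alpha\frac{q_\alpha}A\cdot\frac{1-z}{(1-s't')+(1-q_\alpha)+z}\ge\frac{1-z}{1-s't'+\delta+z}.
\]
Using \eqref{geom}, \eqref{zsmall} and $f_{R'}(z)\ge(1-t')f_{\widetilde R}(z)$, we conclude that
\begin{equation}\label{gain1}
\frac{f_R(z)f_X(z)}{f_{R'}(z)}\le\frac C\eta\exp\Big(-\frac c{\eta+\delta}\Big).
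\end{equation}

Next consider the convex function $g(\tau)=\log\E e^{-\tau(X-j)}$, $\tau\ge0$. For integers $l$ and $0<y\le1$ we have $y^l\ge1-l(1-y)$. So \eqref{jX} gives $g\ge-\log4$, and it also gives $g'\ge g'(0)\ge-1$. The second derivative $g''(\tau)$ is the variance of $X^y$ at $y=e^{-\tau}$, and it varies by a factor at most $e$ on intervals of length $1$. By \eqref{zsmall}, $\tau_*=\log(1/z)\ge c_0$ for an absolute $c_0\in(0,1]$. Taylor's formula at $\tau_*-c_0$ and at $0$ gives
\[
g(\tau_*)\ge c\,g''(\tau_*)-C,\qquad g(c_0)\ge c\,g''(0)-1 .
\]
Also $g(\tau_*)\ge g(c_0)-\log4$. This follows from convexity and $g(0)=0$ if $g(c_0)\ge0$, and from $g\ge-\log4$ otherwise. Since $g''(0)=\Var X\ge\Lambda\delta\ge\delta/\eta$, we obtain
\begin{equation}\label{gain2}
z^{-j}f_X(z)=e^{g(\tau_*)}\ge c\exp\big(c\,\delta/\eta+c\Var X^z\big).
\end{equation}

Finally,
\begin{equation}\label{var2}
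1+\Var R'^z\le\Var X^z+C\eta^{-1}(1+\Var R^z).
\end{equation}
Indeed, the full columns of $R'$ also occur in $X$. If $\eta\le3/\Lambda$, the partial columns contribute at most the sum of their parameters, because $z<1$, and this sum is at most $3\Lambda\le9/\eta$. Otherwise $\max(1-u,1-t)\ge\eta/3$. Then $R$ has $n$ columns whose fractions have odds comparable to $1/\eta$. So do the fractions of the $2n+1$ partial columns of $R'$, and \eqref{odds} applies with $K=C$.

Insert \eqref{gain1}, \eqref{gain2} and \eqref{var2} into \eqref{compare}. Since
\[
\frac1{\eta+\delta}+\frac\delta\eta=\frac1{\eta+\delta}+\frac{\eta+\delta}\eta-1\ge\frac2{\sqrt\eta}-1,
\]
we get $\Pb(R=k)\le C\eta^{-3/2}e^{-c/\sqrt\eta}\,\Pb(R'=k+j)$. This proves \eqref{claim}.

\textbf{Step five: counting how often a target is used.}
We have $k+j-\mu(w')=k-\mu(w)$. Hence \eqref{claim} and \eqref{geom} give, for every target,
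\[
W_2(w)\le C(\eps+|\xi|)(1-s')(1-t')\,W(w').
\]
Average this over $\xi$, which ranges over an interval of length $\beta/2\asymp|\xi|$. Use the coordinates $(\mu,t)$ for $w$ and $(\mu',\xi)$ for $w'$. The area elements are comparable to $\Lambda^{-1}d\mu\,dt$ and $\Lambda^{-1}d\mu'\,d\xi$, and for fixed $t$ the map $\mu\mapsto\mu'=\mu+j(t)$ is a translation. By Fubini's theorem,
\begin{equation}\label{count}
\int_{1/2}^1\int_{-\eps}^0W_2\,ds\,dt\le C\int_{[\frac15,1]^2}\frac{\eps+|\xi|}{|\xi|}\,\lambda(T_{w'})\,(1-s')(1-t')\,W(w')\,dw',
\end{equation}
where $T_{w'}$ is the set of heights $t$ of points that have $w'$ as a target.

By \eqref{geom}, $\lambda(T_{w'})\le C|\xi|$. We also have $\lambda(T_{w'})\le C\eps$. To see this, note that $A(n+u)(n+t)=\mu'+\ell$ confines $t$ to an interval of length $\eps+2/\Lambda$, which suffices if $\eps\Lambda\ge1$. If $\eps\Lambda<1$, then $\Lambda(n+t)$ ranges over an interval of length at most $3$, and
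\[
\Lambda(n+t)=\mu'-j+(1-u)A(n+t)\in\mu'+\mathbb Z+[0,2\eps\Lambda].
\]
So $T_{w'}$ is covered by a bounded number of intervals of length $2\eps$.

Since $(\eps+|\xi|)\min(\eps,|\xi|)\le2\eps|\xi|$, the right side of \eqref{count} is at most $C\eps\mathcal J$. Together with \eqref{W1}, this proves the lemma. \qed

\subsection{Proof of Theorem \ref{main}}
We may replace $\Delta$ by $N\Delta$ in \eqref{cx}. By Lemmas \ref{diff} and \ref{key}, for each $r\in(0,1)^{d-2}$,
\[
\int_0^1\int_{-1}^1D_\theta W\,ds\,dt\le\Big(C\eps^{3/2}-\frac\eps{800}\Big)\mathcal J\le-\frac{\eps}{1600}\,\mathcal J,
\]
provided that $\eps\le\eps_0$ for a suitable absolute $\eps_0$. Multiplying by $\rho^2/N$ and integrating over $r$ gives $\cP_\theta\preceq\cP_|$.

The inequality is strict if $W>0$ in the interior of $I$. This is clear for strictly convex $\phi$. For $\phi(y)=|y|$ we have $\psi>0$ on $(-2,0)$. The possible values of $R-\mu$ form a progression with step $1$, and its mean $-\rho(1+s)t$ lies in $(-2,0)$. Hence one of the values lies in $(-2,0)$, and $W>0$. \qed

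\subsection{Proof of Theorem \ref{asy}}
Here constants may depend on $p$ and $d$.

\textbf{Step one: the asymptotic formula.}
Take $\phi(y)=|y|^p$. By Lemma \ref{diff}, the left side of \eqref{asyf} equals $N^{-p-1}\int\rho^2D_\theta W\,ds\,dt\,dr$. Counting the cubes cut by exactly one face of the box, we find for $V=\Var R$ that
\[
V=m^{d-1}\Sigma^2+O(m^{d-2}),\qquad V\ge n^{d-1}|s|(1-|s|).
\]
Also $|\E R-\mu|\le2$. We claim that
\begin{equation}\label{Wasy}
W\le C(1+V)^{p/2-1},\qquad W\sim p\,\E|\mathcal G|^p\,V^{p/2-1}\quad(V\to\infty).
\end{equation}
If $p=1$, then $\psi$ is supported on $[-2,0]$ and $\sum_k\psi(k-\mu)=2$, so \eqref{Wasy} follows from \eqref{llt} and \eqref{max}. If $p>1$, then $\psi(y)\le C(1+|y|)^{p-2}$, $\psi(y)\sim p(p-1)|y|^{p-2}$ as $|y|\to\infty$, and $(p-1)\E|\mathcal G|^{p-2}=\E|\mathcal G|^p$. For $p\ge2$, \eqref{Wasy} follows from the central limit theorem and Bernstein's inequality. For $1<p<2$ and $\tau>0$, \eqref{max} bounds the contribution of $|R-\mu|\le\tau\sqrt V$ by $C(1+V)^{-1/2}(1+\tau\sqrt V)^{p-1}$. Taking $\tau=1$ gives the upper bound in \eqref{Wasy}. Applying the central limit theorem to the remaining part and letting $\tau\to0$ gives the limit.

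By dominated convergence, $m^{-(d-1)(p/2-1)}W$ tends to $p\,\E|\mathcal G|^p\Sigma^{p-2}$ in $L^1$. Since $D_\theta$ is uniformly bounded and continuous in $\theta$, we obtain \eqref{asyf} and the continuity of $K_p$.

Comparing Lemma \ref{diff} for $p=2$ with \eqref{XX}, we also record that
\begin{equation}\label{intD}
\int_0^1\int_{-1}^1D_\theta\,ds\,dt=\tfrac12P(\theta).
\end{equation}
This proves (i) for $p=2$.

\textbf{Step two: two monotonicity properties.}
Let $\theta<\frac\pi2$. For $x,y\in[0,\frac12]$ put
\[
\overline D(x,y)=\sum D_\theta\big(\pm\tfrac12\pm x,\ \tfrac12\pm y\big),
\]
summed over the eight choices of signs. After fixing $r$, it suffices to find the sign of
\[
\int_{[0,\frac12]^2}\overline D\,\omega\,dx\,dy,\qquad\omega=\big(\zeta+\tfrac12-x^2-y^2\big)^{p/2-1},
\]
for every constant $\zeta\ge0$.

First, $\overline D$ is nondecreasing in $x$. Indeed, $a$ and $b$ are nondecreasing in $s$, $b$ is convex in $s$, and $a+b$ is affine in $s$. So $a-b$ is concave. It vanishes at $s=-1$ and equals $2\int_0^t\chi\ge0$ at $s=1$, hence $a\ge b$. Therefore $(ab)_{ss}=2a_sb_s+(a-b)b_{ss}\ge0$, and $D_\theta$ is convex in $s$ on each of $[-1,0]$ and $[0,1]$.

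Second, $\overline G(y)=\int_0^{1/2}\overline D\,dx$ is strictly increasing. We have $\overline G(y)=G(\frac12+y)+G(\frac12-y)$, where $G(t)=\int_{-1}^1D_\theta\,ds$. Writing $a=\int_0^t(1+\min(s,\chi(v)))\,dv$ and integrating in $s$ first, we get
\begin{equation}\label{G}
G(t)=\int_0^t\!\!\int_0^t\Big[\tfrac12(1+\chi(v))(1-\chi(v'))^2-\tfrac16(\chi(v)-\chi(v'))_+^3-\tfrac12\Big]dv\,dv'.
\end{equation}
Since $\chi$ is nonincreasing, $G'(t)=\int_0^t\Phi(\chi(v),\chi(t))\,dv$ with
\[
\Phi(u,f)=\tfrac12(1+f)(1-u)^2+\tfrac12(1+u)(1-f)^2-\tfrac16(u-f)^3-1 .
\]
Let $y>0$, $f=\chi(\frac12-y)\in(0,1]$ and $u=\chi(v)$. Using $\chi(1-v)=-\chi(v)$, we find
\begin{align*}
\overline G'(y)&=\int_0^{\frac12-y}\big[\Phi(u,-f)-\Phi(u,f)\big]dv+\int_{\frac12-y}^{\frac12}\big[\Phi(u,-f)+\Phi(-u,-f)\big]dv\\
&=\int_0^{\frac12-y}f\big(1+4u-2u^2-\tfrac13f^2\big)dv+\int_{\frac12-y}^{\frac12}\big(f+f^2-\tfrac13f^3+u^2(1-2f)\big)dv .
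\end{align*}
Here $0\le u\le1$ in the first integral and $0\le u\le f$ in the second. So both integrands are positive.

If $p>2$, then $\omega$ is strictly decreasing in each variable. Chebyshev's integral inequality, applied in $x$ and then in $y$, gives
\[
\int\overline D\,\omega<4\int\overline D\int\omega=2P(\theta)\int\omega\le0 .
\]
This proves (ii), and (i) for $p>2$. If $p<2$, then $\omega$ is strictly increasing and the strict inequality is reversed. Since $P(0)=0$, this proves (iii).

\textbf{Step three: part (i) for $p<2$.}
Now $0<\eps\le2$. By \eqref{intD} and \eqref{XX}, the mean of $\overline D$ on $[0,\frac12]^2$ is $2P(\theta)\le-2\eps/45$. We also have $|\overline D|\le\eps/4$. Indeed, Lemma \ref{diff} gives
\[
\overline D(x,y)\le\overline D(\tfrac12,y)\le2D_\theta(0,\tfrac12+y)\le\eps/4 .
\]
By \eqref{factor}, $D_\theta(-\frac12,t)\ge0$ and $D_\theta(\frac12,t)\ge-\gamma(\frac t2+\gamma)$, where $\gamma\le\eps/8\le\frac14$. Hence
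\[
\overline D(x,y)\ge\overline D(0,y)\ge-\gamma(1+4\gamma)\ge-\eps/4 .
\]
Let $\tau(\omega)$ be the total variation distance between the uniform law on $[0,\frac12]^2$ and the law with density proportional to $\omega$. The mean of $\overline D$ under the latter law is at most $-2\eps/45+\tau(\omega)\eps/2$. It remains to show that $\tau(\omega)<4/45$.

Put $\varsigma=(\frac12-x^2-y^2)^{1/2}$ and $\omega_0=1/\varsigma$. Since $\omega$ decreases in $\varsigma$, the distance $\tau(\omega)$ is attained on a set $\{\varsigma\le\mathrm{const}\}$. Since $\omega/\omega_0$ is nondecreasing in $\varsigma$, such a set is at least as likely under $\omega_0$ as under $\omega$. Thus $\tau(\omega)\le\tau(\omega_0)$.

By symmetry we may compute on $[-\frac12,\frac12]^2$. The integral of $\omega_0$ over the circumscribed disc is $\sqrt2\pi$, and over each of the four segments outside the square it is $\pi(\sqrt2-1)/2$. So its integral over the square is $J=\pi(2-\sqrt2)$. The set $\{\omega_0<J\}$ is a disc of squared radius $\frac12-J^{-2}<\frac14$. Therefore
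\[
\tau(\omega_0)=\pi\Big(\frac12-\frac1{J^2}\Big)-\frac{2\pi}J\Big(\frac1{\sqrt2}-\frac1J\Big)
=\frac\pi2+\frac{3+2\sqrt2}{2\pi}-1-\sqrt2<0.085<\frac4{45}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{hick}}
Projecting amounts to setting the other coordinates of $x$ equal to $1$. So almost surely $H_p^p=\int|\Delta|^p\,d\nu$, where $\nu$ is the $d$-fold product of Lebesgue measure on $[0,1]$ plus a unit mass at $1$. By Lemma \ref{diff},
\begin{equation}\label{Hdiff}
\E H_p^p(\cP_\theta)-\E H_p^p(\cP_|)=N^{-p}\int_I\rho^2D_\theta W\,d\nu .
\end{equation}
For fixed $m,d,p$, the function $W$ is bounded, independent of $\theta$, and positive in the interior of $I$. The strip of Lemma \ref{diff} has $\nu$-measure $O(\eps)$. So the positive part of the integrand contributes $O(\eps^2)$, while the negative part contributes at least a positive multiple of $\eps$. This proves the last assertion.

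For $p=2$ we have $W=2$, and \eqref{Hdiff} equals
\[
\frac2{N^2}\Big(1+\frac1{3m}\Big)^{d-2}\Big[\frac{P(\theta)}{2m^2}+\frac{G(1)}m+\frac1m\int_0^1D_\theta(1,t)\,dt+D_\theta(1,1)\Big].
\]
By \eqref{G}, $G(1)=\eps^2/24-\eps^3/120$. By \eqref{factor}, $D_\theta(1,t)=-\gamma^2$, which vanishes at $t=1$ and has integral $-\eps^2/120$. This gives \eqref{hickf}. For $0<\eps\le\frac1{2m}$ the bracket in \eqref{hickf} is at most $\eps(-\frac1{24}+\frac1{480}+\frac1{30})<0$. \qed

\section{Conclusion}\label{concl}

Tilting one wall by a fixed small angle improves jittered sampling in convex order, for all $m,d\ge2$. By Theorem \ref{asy}(iii) this cannot extend to all angles. We do not know the exact range. In particular, we do not know whether the diagonal cut satisfies $\cP_\theta\preceq\cP_|$ for all $m$ and $d$, although Corollary \ref{threshold} is consistent with this. The expected star discrepancy depends on the joint law of the counts in different boxes, and is not covered by our method.

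\end{document}
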